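# A Cubic Law for Sparse Messages on the Parameter Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous COMID keeps the regularizer on the server, so that a worker exchanges only the $s$ coordinates on which its loss depends. We determine how fast any method with this division of work can converge. For smooth losses with an arbitrary convex regularizer, and for Lipschitz losses with the $L2$ norm on the server, the optimal error after $N$ rounds is $N^{-2}\min\{1,s/N\}$. This holds up to logarithms when $s\gtrsim\log N$. Sparsity therefore improves the accelerated rate from $N^{-2}$ to $N^{-3}$, whatever the dimension and the number of workers. The upper bound uses messages of $O(s)$ numbers, and the lower bound holds for all randomized protocols with messages of polynomial length. For smooth losses, the rate $N^{-3}$ is also attained with workers that only evaluate values and gradients.

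## I. Introduction

Cheng, Li and Zhang [1] observed that two popular Parameter Server tricks, asynchronous FTRL-proximal and the $L2$ norm trick, have the same design. Workers handle the loss, whose gradient is sparse, and the server handles the regularizer. They asked which properties of the dataset and of the loss determine the differences in convergence speed between training algorithms.

In [1], sparsity makes messages cheaper. We show that it also reduces the number of messages that must be sent one after another, and we determine by how much.

### A. Distributed methods and the Parameter Server

We consider

$$\min_w\; c(w)=r(w)+\frac1m\sum_{i=1}^m L_i(A_iw). \tag{1}$$

The server knows $r$ and the linear maps $A_i:\mathbb R^d\to\mathbb R^s$. Only worker $i$ knows the convex function $L_i$, which may summarize any number of samples. Typically $A_i$ selects the $s$ keys that occur in the data of worker $i$. The loss is then partially separable in the sense of Griewank and Toint [2].

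Accelerated methods [3] have error of order $N^{-2}$ after $N$ rounds if the losses are smooth. After smoothing, the same holds up to logarithms if $r$ is strongly convex. Arjevani and Shamir [4] proved matching lower bounds for high-dimensional losses under a structural assumption on the algorithm. They asked for multi-round lower bounds without such an assumption.

Methods designed for low-dimensional losses have guarantees that grow with $m$. Interior-point decomposition [5] follows a path of about $\sqrt{ms}$ steps. The method of Dong et al. [6] makes $\tilde O(ms)$ sequential queries, and Ghadiri et al. [7] bound its total communication. Rates $N^{-3}$ were recently obtained for smooth minimization over the $\ell_1$ ball [8], [9]. There the gain comes from the shape of the feasible set. Here that shape is arbitrary.

### B. COMID and recentred COMID

A COMID step [10] minimizes the regularizer plus a linear term and a Bregman divergence. Our method, *recentred COMID*, uses steps of this form, but the workers periodically choose a new divergence. Each worker finds an ellipsoid on which its loss, or the conjugate of its loss, is almost affine. The preconditioner is built from the *square root* of the matrix of this ellipsoid.

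Several ingredients come from earlier work.

- The iteration is of Chambolle–Pock type [11]. Its primal and dual regularizers are coupled as in Sherman's area convexity [12], and one of them is a radial hypentropy [13].
- The ellipsoids are covariances of Gibbs measures, as in simulated annealing and the entropic barrier [14], [15]. We average them by the matrix mean studied in [16].
- Barrier preconditioning of primal-dual methods appears in [17], [18].
- The lower bound uses the ideas of pointer chasing [19] and tree codes [20].

### C. Application 1: smooth losses

Suppose that each $L_i$ is $\beta$-smooth and that $\|A_iw\|\le R$ on the domain of $r$. Logistic loss with an $L1$ penalty and bounded weights is an example. Up to logarithms, and for $s\gtrsim \log N$, the optimal error is

$$\frac{\beta R^2}{N^2}\min\Big\{1,\frac sN\Big\}.$$

No assumption is made on how often the workers' keys collide.

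### D. Application 2: the $L2$ norm trick

Suppose that each $L_i$ is $G$-Lipschitz, as for the hinge loss, and that $r$ contains $\frac\lambda2\|w\|^2$. Let $\Delta$ be the largest fraction of workers that share a key. In the same sense, the optimal error is

$$\frac{\Delta G^2}{\lambda N^2}\min\Big\{1,\frac sN\Big\}.$$

### E. Summary

We prove the following.

1. Recentred COMID attains both rates with sparse messages (Theorem 4).
2. For smooth losses, $\tilde O(s^{5/2}\varepsilon^{-1/3})$ parallel evaluations of values and gradients give error $\varepsilon\beta R^2$ (Theorem 6).
3. No protocol is faster, apart from logarithms and a loss $O(1/s)$ in the exponent (Theorem 9).
4. With delays at most $\tau$ and running time $T$, the same law holds with $N=T/\tau$ (Corollary 10).

As in [4], we count communication and do not charge for local computation. Section II contains the proofs, and Section III lists what remains open.

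## II. Proof and analysis

### A. Notations, setting and assumptions

Norms are Euclidean, and $\|h\|_M^2=h^\top Mh$. We write $\operatorname{avg}$ for the average over workers and usually omit the index $i$. The symbols $\lesssim$, $\asymp$ and $C$ refer to absolute constants. The function $r$ is proper, closed and convex. There are two cases, each with a unit of error $U$.

- **Case S.** Each $L_i:\mathbb R^s\to\mathbb R$ is convex and $\beta$-smooth, with $\|\nabla L_i(0)\|\le\beta R$. The domain of $r$ is compact, and $\|A_iw\|\le R$ on it. Put $U=\beta R^2$.
- **Case L.** Each $L_i:\mathbb R^s\to\mathbb R$ is convex and $G$-Lipschitz, $r$ is $\lambda$-strongly convex, and $\operatorname{avg}\|A_iw\|^2\le\Delta\|w\|^2$. Put $U=\Delta G^2/\lambda$.

The bound on $\nabla L_i(0)$ only limits the size of transmitted numbers, since a larger linear part can be sent once and moved into $r$.

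In a *round*, each worker pulls a message from the server and pushes at most $b$ bits. After $N$ rounds the server outputs $w$, with error $c(w)-\min c$. The lower bound allows arbitrary pulls. In Theorem 4, each pull is the vector $A_iw$ for the current model.

Fix $0<\varepsilon\le1$. By rescaling, assume $\beta=R=1$ in Case S. In Case L assume $G=1$ and $\lambda=\Delta$, so that $r(w)-\frac12\operatorname{avg}\|A_iw\|^2$ is convex. Let $w^*$ minimize $c$.

In Case L we make two more reductions. First, translate so that $0$ minimizes $r$. Then $c(w^*)\le c(0)$ gives $\operatorname{avg}\|A_iw^*\|^2\le4$. Second, replace $L_i$ by $L_i+\varepsilon\|\cdot\|$. This only increases $c$, and it increases $c(w^*)$ by at most $2\varepsilon$.

Let $x$ denote an argument of $L$ and $y$ a slope. Let $K$ be the ball of radius $2$ in $\mathbb R^s$. To treat the cases together, set

$$\text{Case S: } (p,z)=(x,y),\ \ \phi=L|_K;\qquad \text{Case L: } (p,z)=(y,x),\ \ \phi=L^*.$$

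In both cases $\phi$ is closed and convex, and its domain lies in $K$ and has nonempty interior. Put

$$\Gamma(p,z)=L(x)+L^*(y)-\langle x,y\rangle\in[0,\infty].$$

We use two facts about a real log-concave random variable with variance one [21]. Its density is at most $1$, and each side of its mean has probability at least $1/e$. The first fact implies that its mean absolute deviation is at least $1/4$.

### B. Centred triples

A triple $(\bar p,\bar z,\Sigma)$ with $\bar p\in K$ and $0\prec\Sigma\preceq I$ is *$\delta$-centred* if, for all $p\in K$ and all $z$,

$$\Gamma(p,z)+\langle\bar p-p,\bar z-z\rangle+\varepsilon\ \ge\ \delta\|p-\bar p\|_{\Sigma^{-1}}+\|z-\bar z\|_\Sigma. \tag{2}$$

For a temperature $\theta>0$ define

$$\Lambda(z)=\theta\log\frac1{\operatorname{vol}K}\int_K e^{(\langle z,p\rangle-\phi(p))/\theta}\,dp .$$

The *Gibbs measure at $z$* has density proportional to the integrand. Its mean is $\nabla\Lambda(z)$.

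**Lemma 1.** Let $\theta=\varepsilon/(4s)$. Let $\bar p$ and $S$ be the mean and covariance of the Gibbs measure at any $\bar z$. Then $(\bar p,\bar z,S/64)$ is $\delta$-centred with $\delta=\varepsilon/(256s)$.

*Proof.* Write the measure as $\mu\propto e^{-V}$ with $\min V=0$. Fix $p\in\operatorname{dom}\phi$ and $a\in(0,1)$. For a measurable set $D$, convexity and a change of variables give

$$\mu\big((1-a)D+ap\big)\ge(1-a)^se^{-aV(p)}\int_De^{aV}d\mu .$$

Take $p$ to be a minimizer and $D=\operatorname{dom}\phi$. Then $\mathbb E e^{aV}\le(1-a)^{-s}$. Jensen's inequality and $a\to0$ give

$$V(\bar p)\le\mathbb EV\le s. \tag{3}$$

Next take any $p\in\operatorname{dom}\phi$, an affine function $h$ with mean $0$ and variance $1$, the set $D=\{|h|\le2\}$, and $a=1/(2s+2V(p))$. Then $\mu(D)\ge3/4$, and the contracted set has measure at least $3/(4e)>1/4$. The two sets meet, so $a|h(p)|\le4$. Hence

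$$\|p-\bar p\|_{S^{-1}}\le8(s+V(p)). \tag{4}$$

We may assume $\Gamma(p,z)<\infty$. Direct expansion gives

$$\Gamma(p,z)+\langle\bar p-p,\bar z-z\rangle=\theta\big(V(p)-V(\bar p)\big)+\Gamma(\bar p,z).$$

By (3) and (4), the first term on the right is at least $\frac\theta8\|p-\bar p\|_{S^{-1}}-2s\theta$.

For $X\sim\mu$, the variable $\langle\bar z-z,X\rangle$ equals $\Gamma(X,z)-\theta V(X)$ plus a constant. Both $\Gamma$ and $V$ are nonnegative, and $\mathbb E\Gamma(X,z)\le\Gamma(\bar p,z)+s\theta$ by (3). Therefore

$$\tfrac14\|z-\bar z\|_S\le\mathbb E|\langle\bar z-z,X-\bar p\rangle|\le2\Gamma(\bar p,z)+4s\theta .$$

So the second term is at least $\frac18\|z-\bar z\|_S-2s\theta$. Adding the two bounds proves (2). Finally, $S\preceq4I$ because $\mu$ is supported in $K$. ∎

### C. Recentred COMID

For a parameter $\kappa\ge1$, define

$$q(u)=\tfrac12\|u\|^2,\qquad t(v)=\sqrt{\kappa^{-2}+\|v\|^2},\qquad \psi(v)=\int_0^{\|v\|}\operatorname{arsinh}(\kappa a)\,da,$$

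and $\Psi(u,v)=t(v)q(u)+36\psi(v)$. Differentiation shows that $\nabla^2\psi\succeq I/t$ and $t-1/\kappa\le\psi$. For $\|u\|\le1$ we thus have

$$\Psi(u,v)\le\frac{\|u\|^2}{2\kappa}+37\psi(v),\qquad \psi(v)\lesssim\min\big\{\kappa\|v\|^2,\ \|v\|\log(2\kappa)+\|v\|^2\big\}. \tag{5}$$

Given sequences $u_k,v_k$ with $u_0=v_0=v_{-1}=0$, put $t_k=t(v_k)$, $q_k=q(u_k)$, $\psi_k=36\psi+q_kt$, and

$$\begin{aligned}\hat v_{k+1}&=2v_k-v_{k-1}+t_ku_{k+1}-t_{k-1}u_k,\\ \hat u_{k+1}&=u_{k+1}+\nabla\psi_k(v_k)-\nabla\psi_{k+1}(v_{k+1}).\end{aligned} \tag{6}$$

The next lemma is the progress bound. It holds however the sequences are chosen.

**Lemma 2.** Suppose $\|u_k\|\le1$ for all $k$. Then for all $\|u\|\le1$ and all $v$,

$$\sum_{k=1}^n\big[\langle\hat u_k-u,v_k-v\rangle-\langle u_k-u,\hat v_k-v\rangle\big]\le\Psi(u,v).$$

*Proof.* Let $D_f$ denote the Bregman divergence of $f$, and define

$$\begin{aligned}W_k(u,v)={}&t_{k-1}q(u-u_k)+D_{\psi_k}(v,v_k)\\&+(t(v)-t_{k-1})(q(u)-q_k)+\langle u-u_k,v_k-v_{k-1}\rangle .\end{aligned}$$

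For differentiable $f,g$ we have the identity

$$\begin{aligned}\langle\nabla g(a')-\nabla f(a),h-a'\rangle={}&D_f(h,a)-D_g(h,a')-D_f(a',a)\\&+(g-f)(h)-(g-f)(a').\end{aligned}$$

Apply it to $(f,g)=(t_{k-1}q,t_kq)$ and to $(f,g)=(\psi_k,\psi_{k+1})$. Apart from the six divergences, the summand with index $k+1$ becomes

$$(t_k-t_{k-1})(q(u)-q_{k+1})+(q_{k+1}-q_k)(t(v)-t_{k+1})+\langle u_{k+1}-u,v_{k+1}-2v_k+v_{k-1}\rangle .$$

Collecting terms, the whole summand equals

$$W_k(u,v)-W_{k+1}(u,v)-W_k(u_{k+1},v_{k+1}). \tag{7}$$

We now bound $W_k$ from below. Put

$$\xi=\|u-u_k\|\le2,\qquad a=\|v-v_k\|+\|v_k-v_{k-1}\|,\qquad \bar t=t_{k-1}+a.$$

The function $t$ is 1-Lipschitz, and so is $q$ on the unit ball. Hence the last two terms of $W_k$ sum to at least $-2\xi a$. The first term is at least $\bar t\xi^2/2-\xi a$. These three terms therefore sum to at least $-9a^2/(2\bar t)$.

Since $t\le\bar t$ on the segments $[v_{k-1},v_k]$ and $[v_k,v]$, we also have $D_\psi(v,v_k)+D_\psi(v_k,v_{k-1})\ge a^2/(4\bar t)$. With $D_{\psi_k}\ge36D_\psi$, this gives

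$$W_k(u,v)\ge18D_\psi(v,v_k)-18D_\psi(v_k,v_{k-1}).$$

These bounds telescope, so $W_n(u,v)+\sum_{k=0}^{n-1}W_k(u_{k+1},v_{k+1})\ge0$. Sum (7) and use $W_0=\Psi$. ∎

**One phase.** A phase has $n$ steps. During it, each worker shares with the server a *frame* $(p^0,z^0,B)$, where $\|p^0\|\le3$ and $B\succeq5I$. The frame defines coordinates

$$p=p^0+Bu,\qquad z=z^0\pm B^{-1}v,$$

with the plus sign in Case S and the minus sign in Case L. Every $p\in K$ has $\|u\|\le1$. Through these coordinates we regard $\Psi$ as a function of $(p,z)$.

Each step produces first the pair $(u_{k+1},\hat v_{k+1})$ and then the pair $(\hat u_{k+1},v_{k+1})$, related by (6). In Case S the server produces the first pair and the worker the second. In Case L the roles are exchanged. In the original variables, denote the server's pair by $(x_k,y_k)$ and the worker's pair by $(p_k,z_k)$. They are required to satisfy

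$$x_{k,i}=A_iw_k,\qquad-\operatorname{avg}A_i^\top y_{k,i}\in\partial r(w_k),\qquad p_k=\nabla\Lambda(z_k). \tag{8}$$

These are the optimality conditions of the following convex problems.

*Case S.* With $u=B^{-1}(A_iw-p^0)$, the server minimizes

$$r(w)+\operatorname{avg}\big[\langle z^0,A_iw\rangle+\langle2v_k-v_{k-1}-t_{k-1}u_k,u\rangle+t_kq(u)\big]. \tag{9}$$

With $v=B(z-z^0)$, the worker then minimizes over $z$

$$\Lambda(z)-\langle p^0,z\rangle+\psi_{k+1}(v)-\langle u_{k+1}+\nabla\psi_k(v_k),v\rangle, \tag{10}$$

and pushes $v_{k+1}$.

*Case L.* With $\hat v=-B(z-z^0)$, the worker minimizes over $z$

$$\Lambda(z)-\langle p^0,z\rangle+q(\hat v-2v_k+v_{k-1}+t_{k-1}u_k)/t_k,$$

and pushes the $u_{k+1}$ given by (6). With $v=-B(A_iw-z^0)$, the server then minimizes

$$r(w)+\operatorname{avg}\big[\langle p^0,A_iw\rangle+\psi_{k+1}(v)-\langle u_{k+1}+\nabla\psi_k(v_k),v\rangle\big].$$

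All minimizers exist by compactness or coercivity. In both cases $u_k$ represents a point of $K$. Lemma 2 therefore gives, for $p\in K$ and all $z$,

$$\sum_{k=1}^n\big[\langle p_k-p,z_k-z\rangle-\langle x_k-x,y_k-y\rangle\big]\le\Psi(p,z). \tag{11}$$

**Recentring.** Put $\nu=0$ in Case S and $\nu=1/4$ in Case L. At the end of a phase the worker knows the function

$$E(p,z)=\Gamma(p,z)+\varepsilon+\frac1n\sum_{k=1}^n\big[\langle p_k-p,z_k-z\rangle+\nu\|x_k-x\|^2\big].$$

It chooses the next frame so that the new $\Psi$ is controlled by $E$. The cube root arises here.

**Lemma 3.** Suppose every $(p_k,z_k)$ belongs to a $\delta$-centred triple $(p_k,z_k,\Sigma_k)$, where $\delta\le1$. Let $\kappa=\delta^{-1/3}$. There is a frame with $\|B\|\lesssim\sqrt\kappa$ for which

$$\Psi(p,z)\lesssim\kappa\log(2\kappa)\,\big(E(p,z)+\varepsilon\big)\quad\text{for all }p\in K\text{ and all }z. \tag{12}$$

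Inequality (12) can also be achieved with $\kappa=\varepsilon^{-1/2}$ and $B=5I$.

*Proof.* By (2), $E\ge0$ on $K\times\mathbb R^s$. The terms $\langle p,z\rangle$ cancel, so $E$ is a convex function of $p$ plus a convex function of $z$. The latter is $\frac12$-strongly convex, because of $L^*$ in Case S and because of $\nu$ in Case L.

Let $(p^0,z^0)$ minimize $E$ on $K\times\mathbb R^s$. Write $p'=p-p^0$, $z'=z-z^0$ and $E=E(p,z)$. Then $\|z'\|^2\le4E$. Apply (2) at $(p,z)$ and at $(p^0,z^0)$. The triangle inequality gives

$$\frac1n\sum_k\big(\delta\|p'\|_{\Sigma_k^{-1}}+\|z'\|_{\Sigma_k}\big)\le2E .$$

Next we replace the matrices $\Sigma_k$ by one matrix. The function

$$\Sigma\mapsto\frac1n\sum_k\log\det(\Sigma+\Sigma_k)-\frac12\log\det\Sigma$$

tends to infinity when an eigenvalue tends to $0$ or $\infty$. Let $\Sigma\succ0$ minimize it, and put $S_k=\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}$. Stationarity says that the matrices $2(I+S_k)^{-1}$ average to $I$. Hence so do the matrices $2S_k(I+S_k)^{-1}$.

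We have $2/(1+a)\le a^{-1/2}$ and $2a/(1+a)\le a^{1/2}$. So every vector $h$ satisfies

$$\|h\|\le\frac1n\sum_k\|S_k^{-1/2}h\|,\qquad \|h\|\le\frac1n\sum_k\|S_k^{1/2}h\|.$$

Take $h=\Sigma^{-1/2}p'$ in the first inequality and $h=\Sigma^{1/2}z'$ in the second. We obtain $\Sigma\preceq I$ and

$$\delta\|p'\|_{\Sigma^{-1}}+\|z'\|_\Sigma\le2E .$$

Set

$$M=I+\kappa\,\Sigma^{1/2},$$

and take any $B\succ0$ with $25M\preceq B^2\preceq36M$. We bound the two terms of (5). By Cauchy–Schwarz and $\|p'\|\le4$,

$$\|u\|^2/\kappa\le\kappa^{-2}\|p'\|\,\|p'\|_{\Sigma^{-1}}\le8\kappa E .$$

For the second term, let $Y=\|z'\|_M$. Then $\|v\|\le6Y$ and $Y^2\le\|z'\|^2+\kappa\|z'\|\|z'\|_\Sigma$.

- If $\|z'\|\le1/\kappa$, then $\kappa Y^2\le\kappa\|z'\|^2+\kappa\|z'\|_\Sigma\le6\kappa E$.
- If $\|z'\|>1/\kappa$, then $Y\le\|z'\|+\kappa\|z'\|_\Sigma\le\kappa\|z'\|^2+\kappa\|z'\|_\Sigma\le6\kappa E$. Also $Y^2\le2\kappa\|z'\|^2\le8\kappa E$.

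In both cases (5) gives (12).

If instead $B=5I$ and $\kappa=\varepsilon^{-1/2}$, then $\Psi\lesssim1/\kappa+\kappa\|z'\|^2\lesssim\kappa(\varepsilon+E)$. ∎

**Theorem 4.** In Cases S and L, a deterministic protocol has error at most $\varepsilon U$ after

$$O\Big(\min\big\{\varepsilon^{-1/2},\,(s/\varepsilon)^{1/3}\big\}\log^2(2s/\varepsilon)\Big)$$

rounds, with $O(s\log(2s/\varepsilon))$ bits per push. The bounds do not depend on $m$, $d$ or $r$.

*Proof.* Use Lemma 1 for the workers' steps. If $\varepsilon<s^{-2}$, use the first choice in Lemma 3, and otherwise use the second. Start from the frame $(0,0,5I)$. Run $J=\lceil\log_2(2/\varepsilon)\rceil$ phases, each of length $n=\lceil C\kappa\log(2\kappa)\rceil$.

*Rounding.* Round every pushed number to precision $(\varepsilon/2s)^{C'}$, for a large constant $C'$. Both sides use the rounded frame. Lemma 3 leaves room to round $B^2$. Rounding $p^0$ and $z^0$ preserves (12), because

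$$\|u+e\|^2\le2\|u\|^2+2\|e\|^2,\qquad\psi(v+e)\le2\psi(v)+\kappa\|e\|^2 .$$

Within a phase, (6) and (11) refer to the unrounded iterates, while the server uses rounded ones. The functions $t$ and $q$ are Lipschitz on the relevant sets, and $\|u_k\|,\|\nabla t\|\le1$. So the inclusion in (8) holds after each $y_k$ is changed by at most $\varepsilon/2$. For $w\in\operatorname{dom}r$ and $x_i=A_iw$, it follows that

$$r(w_k)-r(w)+\operatorname{avg}\big[\langle y_k,x_k-x\rangle+\nu\|x_k-x\|^2\big]\le\varepsilon . \tag{13}$$

In Case S we used $\|x_k-x\|\le2$. In Case L, half of the strong convexity absorbs the rounding error.

*Convergence.* Let $\mathcal L(w,y)=r(w)+\operatorname{avg}[\langle y_i,A_iw\rangle-L_i^*(y_i)]$. Fix any $y_i\in\operatorname{dom}L_i^*$ and put $x_i=A_iw^*$. Let $\Psi_j$ and $E_j$ be the worker averages of $\Psi$ and $E$ at this point in phase $j$. Let $\bar w_j$ be the mean of the server's iterates in that phase.

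Average (11) over the workers, divide by $n$, and add the mean of (13). By the definitions of $E$ and $\Gamma$,

$$\mathcal L(\bar w_j,y)-c(w^*)+E_j\le\Psi_j/n+2\varepsilon .$$

For $C$ large, (12) gives $\Psi_{j+1}\le\frac n2(E_j+\varepsilon)$. Hence

$$\mathcal L(\bar w_j,y)-c(w^*)\le(\Psi_j-2\Psi_{j+1})/n+3\varepsilon .$$

The server outputs the average $\bar w$ of the $\bar w_j$ with weights proportional to $2^j$. Telescoping gives

$$\mathcal L(\bar w,y)-c(w^*)\le2^{1-J}\Psi_1/n+3\varepsilon .$$

The run does not depend on $y$, so we may now choose $y_i\in\partial L_i(A_i\bar w)$. Then $\mathcal L(\bar w,y)=c(\bar w)$. In both cases $\operatorname{avg}\|z\|^2\le4$, so $\Psi_1\lesssim\kappa$ by (5). The error is $O(\varepsilon)$, and we adjust $\varepsilon$ by a constant factor.

*Message sizes.* In Case L the pushed vectors $u_k$ have norm at most $1$. The new $z^0$ is within distance $8$ of the mean of the $x_k$, which the server knows, so the worker sends the difference.

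In Case S the new $z^0$ is a gradient of $L$ on $K$, so $\|z^0\|\le4$ after rounding. It remains to bound $v_k$. Since $\phi$ is 3-Lipschitz on $K$ and $s\theta\le1$, (3) gives $\langle z_k,p_k\rangle\ge2\|z_k\|-13$. By (6),

$$\langle\nabla\psi_k(v_k)-\nabla\psi_{k-1}(v_{k-1}),v_k\rangle=\langle x_k-p_k,z_k-z^0\rangle\le25-\|z_k\| .$$

The vector $\nabla\psi_k(v_k)$ points along $v_k$. Its norm can therefore increase only at a step with $\|z_k\|\le25$, and at such a step $\|v_k\|\le29\|B\|$. This norm always differs from $36\operatorname{arsinh}(\kappa\|v_k\|)$ by at most $1/2$. Consequently

$$\|v_k\|+\|z_k\|\lesssim\sqrt\kappa\quad\text{for all }k. \tag{14}$$

Thus $O(\log(2s/\varepsilon))$ bits per number suffice. A matrix is sent only when $\varepsilon<s^{-2}$. In that case $s\le\kappa$, and it can be sent one row per round. Each phase takes $O(n)$ rounds. ∎

For a linear model with a smooth loss, one may take $s=1$ and let $A_iw$ be the prediction on sample $i$. Step (9) is then a regularized weighted least-squares problem. Theorem 4 shows that $\tilde O(\varepsilon^{-1/3})$ such problems suffice, for any number of samples.

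### D. Workers that only compute gradients

The workers of [1] do not solve subproblems. In Case S we can move all of that work to the server. We replace $L$ by a cutting-plane model, and refine the model until it yields a centred triple.

**Lemma 5.** In Case S, the server can carry out a worker's step from $O(s^2\log^2(2s/\varepsilon))$ evaluations of $(L,\nabla L)$ on $K$. The resulting pair satisfies (6) and belongs to a $\delta$-centred triple, where $\delta\asymp\varepsilon s^{-3/2}$ and $\kappa=\delta^{-1/3}$.

*Proof.* Write (10) as $\Lambda+g$, where the convex function $g$ is known to the server. A pair $(\bar p,\bar z)$ satisfies (6) exactly when $\bar p=-\nabla g(\bar z)$.

Let $f\le L$ be the maximum of the tangent planes collected so far, restricted to $K$. Start with the plane at $0$. Use the temperatures $\theta=1/s,1/(2s),\dots$, and stop after the first one that is at most $\varepsilon/(10s)$.

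At each temperature, form $\Lambda$ from $f$ and minimize $\Lambda+g$. Let $\bar z$ be the minimizer. Let $\bar p$, $S$ and $V$ be the mean, covariance and normalized potential of its Gibbs measure. Then $\bar p=-\nabla g(\bar z)$.

Query the $2s$ points $\xi=\bar p\pm S^{1/2}e_j/10$, where the $e_j$ are the coordinate vectors. Every halfspace containing such a point has measure at least $1/e-1/10>1/4$. In particular, $\xi\in K$. Test whether all these points satisfy

$$L(\xi)-\langle\bar z,\xi\rangle+f^*(\bar z)\le9s\theta .$$

*If the test fails at $\xi$,* add the tangent plane at $\xi$ and repeat. Keeping the old normalization, the new potential exceeds $9s$ on a halfspace through $\xi$. By (3), $V\le8s$ on a set of measure at least $7/8$. So the potential rises by at least $1$ on a set of measure at least $1/8$. Hence $\Lambda(\bar z)$, and with it $\min(\Lambda+g)$, falls by at least $\theta/C$.

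*If the test passes,* the queried points show that for all $z$,

$$L^*(z)\ge\phi^*(z)\ge f^*(\bar z)+\langle z-\bar z,\bar p\rangle+\frac{\|z-\bar z\|_S}{10\sqrt s}-9s\theta . \tag{15}$$

By (4) and $L\ge f$, for all $p\in K$,

$$L(p)\ge\langle\bar z,p\rangle-f^*(\bar z)+\tfrac\theta8\|p-\bar p\|_{S^{-1}}-s\theta .$$

At the last temperature, the sum of these two inequalities gives (2) with $\Sigma=S/(100s)$ and $\delta=\theta/(80\sqrt s)$.

It remains to count the failures. Let $m_0=\min(\phi^*+g)$. We always have $\Lambda\le f^*$.

When a temperature is first used, $\min(\Lambda+g)\le m_0+18s\theta$. For the first temperature this follows from $L-f\le2$ on $K$. For later ones it follows from (15) at temperature $2\theta$, together with $\nabla g(\bar z)=-\bar p$.

The argument for (14) applies to every model $f$, so $\|\bar z\|\lesssim\sqrt\kappa$. Integrate over the copy of $K$ contracted by the ratio $\theta/(4\|\bar z\|+12)$ towards a minimizer of $V$. This gives

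$$\Lambda(\bar z)\ge f^*(\bar z)-Cs\theta\log(2s/\varepsilon).$$

Since $f^*\ge\phi^*$, the value $\min(\Lambda+g)$ never falls below $m_0-Cs\theta\log(2s/\varepsilon)$.

There are thus $O(s\log(2s/\varepsilon))$ tests at each of $O(\log(2s/\varepsilon))$ temperatures. Each test uses $2s$ evaluations. ∎

**Theorem 6.** In Case S, suppose that in each round each worker only returns its value and gradient at one requested point. A deterministic method has error at most $\varepsilon\beta R^2$ after $O(s^{5/2}\varepsilon^{-1/3}\log^4(2s/\varepsilon))$ rounds.

*Proof.* The convergence argument of Theorem 4 uses the workers' steps only through (6) and (2). Apply it with Lemma 5 and the first choice in Lemma 3. Now $\kappa\asymp s^{1/2}\varepsilon^{-1/3}$, and all workers are queried in parallel. ∎

### E. A lower bound for all protocols

We hide a path of a binary tree in the workers' losses. Any accurate output reveals the path, but one round uncovers only logarithmically many of its edges.

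Fix $N,b\ge1$ and $s\ge15$. Let $\ell$ be the least positive integer with $2^{\ell/2}\ge2^{21}(N\ell+2)^8b$. Put

$$H=N\ell+2,\qquad k_0=\min\{\ell,s-3\},\qquad\eta=\tfrac12\,4^{-\ell/k_0},$$

$$\omega=\Big\lfloor\frac s{k_0+3}\Big\rfloor,\qquad Q=\Big\lceil\frac{8H}\eta\Big\rceil,\qquad P=\Big\lceil\frac{22H}{\eta\omega}\Big\rceil .$$

Then

$$\ell\asymp\log(2Nb),\qquad k_0\ge12,\qquad\omega\ge\frac s{4\ell},\qquad\eta\gtrsim(2Nb)^{-C/s}. \tag{16}$$

**Local vectors.** By a volume argument, the unit ball of $\mathbb R^{k_0}$ contains $2^\ell$ points at mutual distances at least $2^{-\ell/k_0}$. Lift them to the unit sphere of $\mathbb R^{k_0+1}$. This gives unit vectors $e_a$, indexed by $a\in\{\pm1\}^\ell$, with $\langle e_a,e_{a'}\rangle\le1-\eta$ for $a\ne a'$. For $\chi=\pm1$ let

$$\pi_{a,\chi}=(e_a,\chi,1),\qquad g_{a,\chi}=(e_a,\ \eta\chi/2,\ \eta/2-1).$$

Then $\|\pi_{a,\chi}\|^2=3$, $\|g_{a,\chi}\|^2\le2$, and

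$$\langle g_{a,\chi},\pi_{a,\chi'}\rangle=\eta\,\mathbf 1[\chi=\chi'],\qquad-2\le\langle g_{a,\chi},\pi_{a',\chi'}\rangle\le0\quad(a\ne a'). \tag{17}$$

**Paths.** For each layer $j\le H$ and each $k\le Q$ there is a group $(j,k)$ of $P$ workers. Thus $m=HQP$. Workers have disjoint keys, and each worker's keys include $\omega$ *slots* of dimension $k_0+3$.

A path is a string $\sigma\in\{\pm1\}^H$. In group $(j,k)$ it uses a slot $h_{jk}(\sigma_{<j})$ that depends only on its prefix. Its *address* in layer $j$ is $a_j(\sigma)=(\sigma_{j-\ell},\dots,\sigma_{j-1})$, where entries with nonpositive index equal $1$.

Two paths *collide* in group $(j,k)$ if their prefixes differ and their slots agree. Choose all values $h_{jk}(\cdot)$ independently and uniformly among the $P\omega$ slots of the group. For a fixed pair of paths, the number of collisions is binomial with mean at most $\eta Q/22$. It exceeds $\eta Q/4$ with probability at most $(4e/22)^{\eta Q/4}\le4^{-H}$. There are fewer than $4^H$ pairs. We can therefore fix public maps $h_{jk}$ for which every pair has at most $\eta Q/4$ collisions.

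Let $w^\sigma$ contain $\pi_{a_j(\sigma),\sigma_j}$ in each slot $h_{jk}(\sigma_{<j})$, and zero elsewhere. Let $y^\sigma$ contain $g_{a_j(\sigma),-\sigma_j}$ in the same slots. Put $\Omega=\operatorname{conv}\{w^\sigma\}$. On $\Omega$ we have $\|A_iw\|^2\le3$.

**Private data.** Worker $i$ has a table $\Theta_i$ with one sign for each of its slots and each address. Draw $\sigma$ uniformly. In every group $(j,k)$, *plant* the sign $\sigma_j$ at slot $h_{jk}(\sigma_{<j})$ and address $a_j(\sigma)$. All other entries are independent and uniform.

Let $Y_i$ be the convex hull of $0$ and of all vectors obtained by placing $g_{a,-\Theta_i(h,a)}$ in a slot $h$ of worker $i$.

**Lemma 7.** We have $A_iy^\sigma\in Y_i$, and $\langle y,A_iw^\sigma\rangle\le0$ for all $y\in Y_i$. If $w=\sum_\rho\alpha_\rho w^\rho$ is a convex combination with $\alpha_\sigma\le1/2$, then $\langle y^\sigma,w\rangle\ge\eta Q/4$.

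*Proof.* The first two claims follow from the planting and (17). Also $\langle y^\sigma,w^\sigma\rangle=0$.

Suppose $\rho$ first differs from $\sigma$ in layer $j$. Earlier layers contribute $0$ to $\langle y^\sigma,w^\rho\rangle$, and layer $j$ contributes $\eta Q$. Later layers contribute at least $-2$ for each collision and $0$ otherwise. Hence $\langle y^\sigma,w^\rho\rangle\ge\eta Q/2$. ∎

**Lemma 8.** A protocol with $N$ rounds and $b$-bit pushes identifies $\sigma$ with probability at most $1/2$.

*Proof.* Fix the protocol's random bits, and let every worker see its table and the transcript of all earlier rounds. Given a transcript, let $\mathcal T_i$ be the set of tables consistent with the pushes of worker $i$.

Conditionally on $\sigma$ and the transcript, the tables are independent. Each is uniform on $\mathcal T_i$ subject to its planted entry, if it has one. This determines the *true law* of the worker's next push. Define the *null law* by using the uniform distribution on all of $\mathcal T_i$. Where the true law is undefined, set it equal to the null law.

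Consider a hybrid process with uniform $\sigma$. In round $t$, workers in layers $j\le t\ell$ use the true law, and the others use the null law. By induction, the first $t$ rounds together with $\sigma_{\le t\ell}$ are independent of $\sigma_{>t\ell}$. Since $H=N\ell+2$, the hybrid process identifies $\sigma$ with probability at most $1/4$.

Couple the two processes until their first difference. Their total variation distance is at most the sum of the expected distances between true and null laws, over all rounds $t$ and all workers in layers $j>t\ell$. These expectations are taken in the hybrid process.

Fix such a round and a group $(j,k)$. For each worker of the group, let $\mu_i$ be the mean of the tables in $\mathcal T_i$ after its push. Subadditivity of entropy and Pinsker's inequality give

$$\|\mu_i\|^2\le2\ln\big(2^{\omega2^\ell}/|\mathcal T_i|\big).$$

This worker has used the null law in every round so far. Each push increases the logarithm by at most $b\ln2$ in expectation. Hence $\mathbb E\|\mu_i\|^2\le2Nb$.

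Only one worker of the group has a planted entry. Let $\zeta$ and $\zeta'$ be the means of that entry over $\mathcal T_i$ before and after the push. Write $\mathbb E_0$ for expectation over the null push, so that $\zeta=\mathbb E_0\zeta'$. The likelihood ratio of the two laws is $(1+\sigma_j\zeta')/(1+\sigma_j\zeta)$.

If $|\zeta|\le1/2$, the distance between the laws is at most $\mathbb E_0|\zeta'-\zeta|\le2\mathbb E_0|\zeta'|$. If $|\zeta|>1/2$, the bound $2\mathbb E_0|\zeta'|$ exceeds $1$ and holds trivially.

The address $a_j(\sigma)$ consists of bits with indices greater than $(t-1)\ell$. It is therefore uniform and independent of the vectors $\mu_i$. Bound $\zeta'^2$ by the sum of the squared means at this address over all slots of the group. This gives

$$\mathbb E\zeta'^2\le2^{-\ell}\cdot2PNb .$$

The total variation distance is thus at most $2NHQ\sqrt{2PNb\,2^{-\ell}}$. We have $N\le H$, $Q\le9H/\eta$, $P\le23H/\eta$ and $\eta^{-3}\le8\cdot2^{\ell/2}$. Therefore

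$$128N^3H^2Q^2Pb\le2^{21}H^8b\,2^{\ell/2}\le2^\ell,$$

and the distance is at most $1/4$. ∎

**Theorem 9.** Let $s\ge15$. In each of Cases S and L, every randomized protocol with $N$ rounds and $b$-bit pushes has an instance on which

$$\mathbb E\,c(w)-\min c\ \gtrsim\ \frac{(2Nb)^{-C/s}}{\log^4(2Nb)}\cdot\frac U{N^2}\min\Big\{1,\frac sN\Big\}.$$

In Case S, the bound also holds for the protocols of Theorem 6, with $2Nb$ replaced by $2Ns$.

*Proof.* Fix a representation of each point of $\Omega$ as a convex combination of the $w^\rho$. An output with $\alpha_\sigma>1/2$ identifies $\sigma$. By Lemmas 7 and 8, an output in $\Omega$ satisfies $\langle y^\sigma,w\rangle\ge\eta Q/4$ with probability at least $1/2$. Infeasible outputs have infinite error, so we may exclude them.

*Case S.* Let $r$ be the indicator of $\Omega$, and let

$$L_i(x)=\max_{y\in Y_i}\big(\langle y,x\rangle-\tfrac12\|y\|^2\big).$$

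This function is 1-smooth and nonnegative, with $\nabla L_i(0)=0$. By Lemma 7, $c(w^\sigma)=0$. Use the slopes $\gamma A_iy^\sigma$ with $\gamma=\eta/(8H)$. On the event above,

$$m\,c(w)\ge\frac{\gamma\eta Q}4-\gamma^2HQ=\frac{\eta^2Q}{64H}.$$

*Case L.* Let $L_i(x)=\max_{y\in Y_i}\langle y,x\rangle$ and $\gamma=\eta/(12H)$. Let $r$ be $\|w\|^2/(2m)$ plus the indicator of $\gamma\Omega$. Then $G=\sqrt2$ and $\lambda=\Delta=1/m$. Apply the argument above to $w/\gamma$. With probability at least $1/2$,

$$m\big(c(w)-c(\gamma w^\sigma)\big)\ge\frac{\gamma\eta Q}4-\frac{3\gamma^2HQ}2=\frac{\eta^2Q}{96H}.$$

In both cases $U\asymp1$, and the expected error is at least a constant times

$$\frac{\eta^2}{H^2P}\gtrsim\frac{\eta^3}{H^2}\min\Big\{1,\frac\omega H\Big\}.$$

Now use (16) and rescale.

For the last claim, note that in Case S the gradient $\nabla L_i(x)$ is the projection of $x$ onto $Y_i$. By Carathéodory's theorem it lies in the hull of at most $s+1$ generators. Their names let the server compute both the gradient and the value. Sending the names takes $O(s(\ell+\log s))$ bits, which is at most $b$ when $b$ is a sufficiently large fixed power of $2Ns$. ∎

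If $b$ is polynomial in $N$ and $s$, and $s\ge\max\{15,\log N\}$, then $(2Nb)^{C/s}=O(1)$. Theorems 4 and 9 then agree up to logarithms.

### F. Delays

Let time run for $T$ ticks. At each tick, any worker may pull and then push $b$ bits. Every push arrives within $\tau$ ticks of its pull, where $1\le\tau\le T$. The delays are otherwise arbitrary.

**Corollary 10.** Let $s\ge\max\{15,\log T\}$ and $Cs\log(sT)\le b\le(sT)^{O(1)}$. In Cases S and L, the minimax error of asynchronous protocols is

$$U\,\frac{\tau^2}{T^2}\min\Big\{1,\frac{s\tau}T\Big\},$$

up to powers of $\log(sT)$.

*Proof.* By waiting for all pushes, the server can run $\lfloor T/\tau\rfloor$ rounds of Theorem 4. If this number is too small for the theorem to apply, it outputs a minimizer of $r$, which has error $O(U)$.

Conversely, let every delay equal $\tau$. Pushes started in a window of $\tau$ ticks then depend only on the worker's own data and on pushes from earlier windows. So $\lceil T/\tau\rceil$ rounds with $\tau b$-bit pushes simulate the protocol, and Theorem 9 applies. ∎

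## III. Conclusion and future work

When the regularizer stays on the server, the number $s$ of keys per worker determines the optimal speed. For about $s$ rounds, ordinary acceleration is optimal up to logarithms. After that the optimal error decreases like $s/N^3$, both for smooth losses and for the $L2$ norm trick.

Several questions remain open.

- For fixed $s\ge15$, we locate the exponent only between $3$ and $3+O(1/s)$. We prove no lower bound for smaller $s$.
- The power of $s$ in Theorem 6 does not match the lower bound.
- The hard instances use many workers and a complicated polytope. Particular regularizers may allow faster methods.
- We have not analysed the cost of computing the Gibbs moments, and we report no experiments. A cheap way to produce centred triples would be the main step towards a practical method.
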